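\documentclass[letterpaper,10pt,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,cite}
\allowdisplaybreaks

\theoremstyle{definition}
\newtheorem{assumption}{Assumption}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}
\newtheorem{problem}{Problem}
\theoremstyle{plain}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}

\newcommand{\J}{\mathcal{J}}
\newcommand{\Ent}{\mathcal{E}}
\newcommand{\g}{\boldsymbol{g}}
\newcommand{\hP}{\hat{\mathcal{P}}}
\newcommand{\id}{\mathrm{id}}

\title{Second-Order Performance Bounds for Robust Control of Partially Observed Systems with Additive Costs}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study approximate dynamic programming (DP) for the worst-case control of a finite, partially observed system with nonnegative additive costs. Dave, Venkatesh and Malikopoulos bounded the loss of an approximate information state by a weighted sum of one-step errors. We extend their bound to DPs that interpolate between information states. The interpolation errors enter only through a second-order quantity under a square root, and the resulting strategy is deterministic. For a fixed number $n$ of states, costs in $[0,1]$ and horizon $T$, we guarantee a loss of at most $\gamma$ per stage with $O\big((\gamma^{-2}\log(1+\gamma\sqrt T))^{n-1}\big)$ DP states at each time. For small $\gamma$, we exhibit a system on which the earlier bound needs at least $(T/6\gamma)^{n-1}$ DP states to give this guarantee. On the same system, our size is the smallest that the new bound allows, up to a factor depending only on $n$.
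\end{abstract}

\section{Introduction}

A controller for a safety-critical system often sees only part of the state and has no trustworthy probabilistic description of the disturbances. It is then natural to minimize the largest total cost that the disturbances can cause. This problem has a dynamic program (DP) on the history of observations and actions \cite{BR}, and the history can be replaced by the maximum cost-to-come \cite{JBE,Bern}. The cost-to-come is a real vector with one entry per state, and the number of its realizations can grow exponentially with time. Long horizons therefore call for approximation.

Approximate information states were introduced for stochastic control in \cite{Sub} and for worst-case terminal costs in \cite{DVMterm}. Dave, Venkatesh and Malikopoulos \cite{DVM} treated worst-case additive costs. Their main result bounds the loss by a weighted sum of one-step errors, with weights given by Lipschitz constants. Subsequent work covers maximum instantaneous costs and continuous spaces \cite{DVMtac}, and discounted problems whose costs are observed \cite{DFVM}. These bounds are also of first order in the errors. For unobserved additive costs, \cite{DVM} is the closest result known to us.

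Interpolation is a familiar way to cancel first-order errors. It is used on belief spaces \cite{Love}, and square-root error bounds are classical for monotone schemes in differential games \cite{CL}. In those games, a strategy can be recovered by following an auxiliary process called a guide \cite{KS,Aver}. Unbiased rounding to a geometric grid is the idea behind the approximate counter of Morris \cite{Morris}. Related devices give small randomized strategies in the Big Match \cite{HIK} and, recently, a near-linear algorithm for restricted shortest paths \cite{Ash}. We borrow from all of these ideas. However, the usual variance argument fails in our problem. The cost-to-come update takes maxima over merging trajectories, and this turns unbiased errors into a drift (Section~\ref{sec:example}). Our main tool is an entropy for monotone rescalings of the cost axis, which the update cannot increase.

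We make three contributions. (1) For finite systems with nonnegative costs, we obtain a deterministic strategy $\g$ with
\[
\sqrt{\J(\g)}\le\sqrt{\J^*+\Delta}+\sqrt{2K},
\]
where $\J^*$ is the optimal cost, $\Delta$ is the sum of the first-order errors, and $K$ is the entropy of the interpolation (Theorems~\ref{thm:value}--\ref{thm:loss}). The case $K=0$ gives the loss bound of \cite{DVM} with smaller constants (Corollary~\ref{cor:first}). (2) For costs in $[0,1]$, a fixed number $n$ of states and a fixed loss per stage, we construct a DP with $O((\log T)^{n-1})$ states at each time (Theorem~\ref{thm:size}). (3) For a small loss per stage, we show that this order is the best our bound can certify, while the bound of \cite{DVM} can require order $T^{n-1}$ (Theorem~\ref{thm:lower}). As in \cite{DVM}, size refers to the domain of the DP. To locate its current DP state, our controller also updates $O(n)$ real numbers online.

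Section~\ref{sec:model} states the problem. Section~\ref{sec:info} recalls the exact information state and the earlier bound, and develops the entropy. Section~\ref{sec:approx} contains the main results, Section~\ref{sec:example} gives examples, and Section~\ref{sec:conclusion} concludes.

\section{Model}\label{sec:model}

\subsection{Notation and Preliminaries}

Following \cite{Nair}, $[[\mathsf X|\mathsf y]]$ denotes the set of values of an uncertain variable $\mathsf X$ that are compatible with a realization $\mathsf y$.

A \emph{cost vector} on a finite set $\mathcal X$ is a map $q:\mathcal X\to[0,\infty)\cup\{-\infty\}$ whose \emph{support} $\{x:q(x)>-\infty\}$ is nonempty. We take $\min q$ and $\max q$ over the support, and call $q$ \emph{normalized} if $\min q=0$. If its finite entries, listed with multiplicity, are $s_1\le\dots\le s_k$, then its \emph{gaps} are $a_i=s_{i+1}-s_i$. Scalar functions act on cost vectors entrywise and fix $-\infty$.

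Let $\eta(v):=v\ln v-v+1$ for $v\ge0$, with $0\ln0=0$. This function is convex and satisfies $0\le\eta(v)\le(v-1)^2$. Put $D(a,b):=b\,\eta(a/b)$ for $b>0$, and $D(0,0):=0$. Suppose that positive weights $\beta_j$ sum to one and $a=\sum_j\beta_ja^j$ with $a^j\ge0$. Expanding the logarithms gives, for $b>0$,
\begin{equation}\label{eq:three}
\sum_j\beta_jD(a^j,b)=D(a,b)+\sum_j\beta_jD(a^j,a).
\end{equation}

\subsection{Problem Formulation}

We use the model of \cite{DVM}, with horizon $T\ge1$. The state $X_t\in\mathcal X$ and the observation $Y_t\in\mathcal Y$ obey
\[
X_{t+1}=f_t(X_t,U_t,W_t),\qquad Y_t=h_t(X_t,N_t),
\]
with action $U_t\in\mathcal U$, disturbance $W_t\in\mathcal W$ and noise $N_t\in\mathcal N$. A strategy $\g=(g_0,\dots,g_T)$ sets $U_t=g_t(M_t)$, where $M_t=(Y_{0:t},U_{0:t-1})$ is the memory. Its performance is
\[
\J(\g):=\max_{X_0,\,W_{0:T-1},\,N_{0:T}}\ \sum_{t=0}^Tc_t(X_t,U_t),\qquad c_t\ge0 .
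\]

\begin{problem}
Given the model, use a DP with few states to find a strategy whose \emph{loss} $\J(\g)-\J^*$ is small, where $\J^*:=\min_{\g}\J(\g)$.
\end{problem}

\begin{assumption}\label{as:main}
The sets $\mathcal X,\mathcal Y,\mathcal U,\mathcal W,\mathcal N$ are finite. The inputs $X_0$, $W_{0:T-1}$ and $N_{0:T}$ are independent, in the sense that every combination of their values is possible.
\end{assumption}

This assumption holds throughout. We consider only memories that can actually occur.

\section{Dynamic Programs and Information States}\label{sec:info}

We first recall the exact information state and the bound that we improve. We then introduce the rescalings used to compare cost vectors.

\subsection{Maximum Cost-to-Come}

Let $A_t:=\sum_{\ell<t}c_\ell(X_\ell,U_\ell)$. For a memory $m_t$, define
\[
p_t(x):=\max\{a:(x,a)\in[[X_t,A_t|m_t]]\},\qquad\max\emptyset:=-\infty .
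\]
This cost vector has support $[[X_t|m_t]]$, and $p_0$ vanishes on its support. By Assumption~\ref{as:main}, $p_{t+1}=F_t(p_t,u_t,y_{t+1})$, where
\[
F_t(q,u,y)(x'):=\max\{q(x)+c_t(x,u):x\in\mathcal X,\ x'\in f_t(x,u,\mathcal W),\ y\in h_{t+1}(x',\mathcal N)\}.
\]
Call $y$ \emph{feasible} for $(q,u)$ if $F_t(q,u,y)$ has nonempty support. That support depends on $q$ only through the support of $q$. Also, $F_t$ commutes with adding a constant to $q$. With $C(q,u):=\max_x(q(x)+c_T(x,u))$, we have
\begin{equation}\label{eq:J}
\J(\g)=\max_{m_T}C(p_T,g_T(m_T)),
\end{equation}
where $m_T$ ranges over the memories that can occur under $\g$.

\subsection{First-Order Approximation}

For an uncertain variable $\mathsf Z$ and a realization $e$ of other variables, the \emph{accrued distribution} of \cite{DVM} is
\[
r_t(\mathsf z|e):=\max\{a:(\mathsf z,a)\in[[\mathsf Z,A_t|e]]\}-\max[[A_t|e]].
\]
Consider two such functions on a finite metric space. For the distance $\mathcal R$ of \cite{DVM}, the inequality $\mathcal R\le\epsilon$ means the following. Each point in the support of either function is within $\epsilon$ of its nearest point in the support of the other, and the respective values at these two points differ by at most $\epsilon$.

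We refer to the approximate information states of \cite[Definition 6]{DVM} as \emph{first-order states}. Such a state is a variable $\tilde\Pi_t=\tilde\sigma_t(M_t)$ in a finite metric space $\tilde{\mathcal P}_t$ that satisfies, for all $m_t$ and $u$,
\begin{equation}\label{eq:ais}
\mathcal R\big(r_t(X_t,\tilde\Pi_{t+1}|m_t,u),\ r_t(X_t,\tilde\Pi_{t+1}|\tilde\sigma_t(m_t),u)\big)\le\epsilon_t .
\end{equation}
The metric on pairs is taken to dominate the metric of each factor. The associated DP is
\[
\tilde Q_t(\pi,u):=\max_{x,\pi'}\big(c_t(x,u)+\tilde V_{t+1}(\pi')+r_t(x,\pi'|\pi,u)\big),\qquad\tilde V_t(\pi):=\min_u\tilde Q_t(\pi,u),
\]
where $\tilde\Pi_{T+1}$ is constant and $\tilde V_{T+1}=0$. Write $L_\phi$ for the Lipschitz constant of $\phi$. By \cite[Theorem 4]{DVM}, the greedy strategy $\tilde\g$ of this DP has loss at most $2\alpha_0$, where
\begin{equation}\label{eq:old}
\alpha_0=\sum_{t=0}^{T-1}\big(2\max\{L_{\tilde V_{t+1}},L_{c_t}\}+1\big)\epsilon_t+(L_{c_T}+1)\epsilon_T .
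\end{equation}

\subsection{Warps of the Cost Axis}

\begin{definition}
A \emph{warp} is a continuous, nondecreasing, piecewise linear map $\theta:[0,\infty)\to[0,\infty)$ with finitely many pieces, with $\theta(0)=0$, and with slope one on its last piece. Its \emph{entropy} is
\[
\Ent(\theta):=\int_0^\infty\eta(\theta'(s))\,ds .
\]
\end{definition}

Warps are closed under composition. We need two more operations. For $B\ge0$, the \emph{shifted warp} $\theta^B$ equals $s$ for $s\le B$ and $B+\theta(s-B)$ for $s\ge B$. It has the same entropy as $\theta$.

Next, given a cost vector $p$, interpolate $\theta$ linearly at $0$ and at the finite entries of $p$, and continue with slope one after $\max p$. Replacing each slope $v$ of this interpolant by $\min\{v,1\}$ gives a warp $[\theta]_p^-$. Replacing it by $\max\{v,1\}$ gives a warp $[\theta]_p^+$.

\begin{lemma}\label{lem:warp}
Let $\theta$ be a warp.

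1) If warps $\rho_j$ and positive weights $\beta_j$ summing to one satisfy $\sum_j\beta_j\rho_j=\id$, then
\[
\sum_j\beta_j\Ent(\rho_j\circ\theta)=\Ent(\theta)+\sum_j\beta_j\Ent(\rho_j).
\]

2) If $0\le s_1\le\dots\le s_k$, then $\sum_iD\big(\theta(s_{i+1})-\theta(s_i),\,s_{i+1}-s_i\big)\le\Ent(\theta)$.

3) For every cost vector $p$, we have $[\theta]_p^-\circ p\le\theta\circ p\le[\theta]_p^+\circ p$ and $\Ent([\theta]_p^\pm)\le\Ent(\theta)$.

4) For all $\lambda\in\mathbb R$ and $s\ge0$, we have $\lambda\theta(s)\le\Ent(\theta)+(e^\lambda-1)s$.
\end{lemma}

\begin{proof}
1) We have $\sum_j\beta_j\rho_j'=1$ outside a finite set. On a piece where $\theta'=v>0$, equation \eqref{eq:three} with $a=v$ and $b=1$ gives, except at finitely many $s$,
\[
\sum_j\beta_j\eta\big(v\rho_j'(\theta(s))\big)=\eta(v)+v\sum_j\beta_j\eta\big(\rho_j'(\theta(s))\big).
\]
On a piece where $\theta'=0$, each $\rho_j\circ\theta$ also has slope zero. Integrate, and substitute $\theta(s)$ for the variable in the last term. The images of the increasing pieces tile $[0,\infty)$, which proves the claim.

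2) Apply Jensen's inequality on each $[s_i,s_{i+1}]$, and use $\eta\ge0$ elsewhere.

3) The interpolant agrees with $\theta$ on the entries of $p$, and by 2) its entropy is at most $\Ent(\theta)$. Lowering slopes lowers a warp, and raising them raises it. Changing a slope to one cannot increase the entropy, since $\eta(1)=0$.

4) The maximum of $\lambda v-\eta(v)$ over $v\ge0$ is $e^\lambda-1$. Put $v=\theta'$ and integrate over $[0,s]$.
\end{proof}

The next lemma shows that a comparison through a warp survives the update with the same warp, and hence with the same entropy.

\begin{lemma}\label{lem:filter}
Let $p$ and $q$ have the same support. If all slopes of a warp $\theta$ are at most one and $\theta\circ p\le q$, then, for all $u$ and feasible $y$,
\[
\theta\circ F_t(p,u,y)\le F_t(q,u,y),\qquad\theta(C(p,u))\le C(q,u).
\]
If all slopes are at least one and $\theta\circ p\ge q$, both inequalities are reversed.
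\end{lemma}

\begin{proof}
In the first case, $\theta(p(x)+c)\le\theta(p(x))+c\le q(x)+c$ for every $c\ge0$. In the second case these inequalities are reversed. It remains to note that a nondecreasing map commutes with finite maxima.
\end{proof}

\section{Approximate Information States}\label{sec:approx}

We now allow the DP to represent an updated cost vector as an average of stored vectors. We bound the resulting loss, and then determine how many stored vectors the bound requires.

\subsection{Interpolated Dynamic Program}

\begin{definition}\label{def:scheme}
An \emph{interpolation scheme} consists of finite sets $\hP_0,\dots,\hP_T$ of \emph{nodes}, a normalized cost vector $q_z$ for each node $z$, and the following data.

1) For each initial observation $y_0$, there is a node $z(y_0)\in\hP_0$ whose vector is the corresponding $p_0$.

2) Let $t<T$, $z\in\hP_t$ and $u\in\mathcal U$, let $y$ be feasible for $(q_z,u)$, and put $b:=\min F_t(q_z,u,y)$. There are finitely many \emph{branches} $(\beta_j,\rho_j,z_j)$, with $\beta_j>0$, $\rho_j$ a warp and $z_j\in\hP_{t+1}$, such that
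\begin{equation}\label{eq:split}
\sum_j\beta_j=1,\qquad\sum_j\beta_j\rho_j=\id,\qquad\rho_j\circ\big(F_t(q_z,u,y)-b\big)=q_{z_j}.
\end{equation}
\end{definition}

We suppress the dependence of $b$ and the branches on $(t,z,u,y)$. The \emph{entropy of the scheme} is $K:=\max_{y_0}K_0(z(y_0))$, where $K_T:=0$ and
\begin{equation}\label{eq:K}
K_t(z):=\max_{u,y}\sum_j\beta_j\big(\Ent(\rho_j)+K_{t+1}(z_j)\big).
\end{equation}
All maxima over $y$ are over feasible observations.

\begin{remark}
The entropy is of second order in the interpolation error. Suppose that the warps of a step stretch each positive gap $a_i$ linearly, to a length with variance $\sigma_i^2$ under the weights $\beta_j$, and have slope one elsewhere. Their mean entropy is then at most $\sum_i\sigma_i^2/a_i$, because $\eta(v)\le(v-1)^2$.
\end{remark}

For functions $\hat Q_t:\hP_t\times\mathcal U\to\mathbb R$, let $\hat V_t(z):=\min_u\hat Q_t(z,u)$, and let $\hat g_t(z)$ be a minimizer. Define the backups
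\begin{equation}\label{eq:DP}
H_t(z,u):=\max_y\Big(b+\sum_j\beta_j\hat V_{t+1}(z_j)\Big)\quad(t<T),\qquad H_T(z,u):=C(q_z,u).
\end{equation}
The \emph{interpolated DP} is the recursion $\hat Q_t=H_t$. To include first-order approximations as well, we only require that
\begin{equation}\label{eq:res}
-\delta_t^-\le\hat Q_t(z,u)-H_t(z,u)\le\delta_t^+
\end{equation}
for all $t,z,u$ and some $\delta_t^\pm\ge0$. Put $\Delta^\pm:=\sum_{t=0}^T\delta_t^\pm$, $\Delta:=\Delta^++\Delta^-$, and $\hat\J:=\max_{y_0}\hat V_0(z(y_0))$.

Next, we map memories to nodes. We select branches by the method of conditional expectations \cite{Rag}, so the agent does not randomize.

\begin{definition}\label{def:enc}
Fix $\lambda>0$. The \emph{approximate information state} $\hat\pi_t=\hat\sigma_t(m_t)\in\hP_t$ is computed along the memory from $\hat\pi_0=z(y_0)$, $B_0=0$ and $\theta_0=\id$. Given $b$ and the branches for $(t,\hat\pi_t,u_t,y_{t+1})$, set $B_{t+1}:=B_t+b$ and take the first $j$ that minimizes
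\[
\lambda\hat V_{t+1}(z_j)+K_{t+1}(z_j)+\Ent\big(\rho_j^{B_{t+1}}\circ\theta_t\big).
\]
Then set $\hat\pi_{t+1}:=z_j$ and $\theta_{t+1}:=[\rho_j^{B_{t+1}}\circ\theta_t]^-_{p_{t+1}}$. The strategy $\g^\lambda$ is $g_t^\lambda(m_t):=\hat g_t(\hat\sigma_t(m_t))$.
\end{definition}

All breakpoints of $\theta_t$ are entries of $p_t$. Thus $(p_t,B_t,\theta_t)$ is described by at most $2|\mathcal X|+1$ numbers.

\subsection{Performance Bounds}

We first compare the approximate value with the optimal cost and with the cost that $\g^\lambda$ achieves.

\begin{theorem}\label{thm:value}
For every interpolation scheme, all functions satisfying \eqref{eq:res}, and every $\lambda>0$,
\begin{equation}\label{eq:value}
\frac{\lambda(\hat\J-\Delta^+)-K}{e^\lambda-1}\ \le\ \J^*\ \le\ \J(\g^\lambda)\ \le\ \frac{\lambda(\hat\J+\Delta^-)+K}{1-e^{-\lambda}} .
\end{equation}
\end{theorem}

\begin{proof}
See Appendix A.
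\end{proof}

If $K$ and $\hat\J+\Delta^-$ are both positive, let $\lambda^*$ minimize the last expression in \eqref{eq:value}. Otherwise, let $\lambda^*=\ln2$. This choice does not require knowledge of $\J^*$. Our main result follows.

\begin{theorem}\label{thm:loss}
Under the hypotheses of Theorem~\ref{thm:value}, the strategy $\hat\g:=\g^{\lambda^*}$ satisfies $\sqrt{\J(\hat\g)}\le\sqrt{\J^*+\Delta}+\sqrt{2K}$. Equivalently,
\begin{equation}\label{eq:loss}
\J(\hat\g)-\J^*\le\Delta+2\sqrt{2K(\J^*+\Delta)}+2K .
\end{equation}
\end{theorem}

\begin{proof}
See Appendix B.
\end{proof}

No metric, Lipschitz constant or cost bound is needed here. A first-order state corresponds to $K=0$, and for it we obtain the following sharpening of the bound $2\alpha_0$.

\begin{corollary}\label{cor:first}
For every first-order state,
\[
\J(\tilde\g)-\J^*\le\sum_{t=0}^T\big(L_{\tilde V_{t+1}}+L_{c_t}+2\big)\epsilon_t\le\alpha_0+\sum_{t=0}^T\epsilon_t\le2\alpha_0 .
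\]
\end{corollary}

\begin{proof}
See Appendix C.
\end{proof}

\subsection{Size of the Dynamic Program}

The larger gain comes from taking $\Delta=0$ and $K>0$. Let $n\ge2$ bound the cardinality of every range $[[X_t|m_t]]$, and let $S$ bound the number of distinct ranges at any one time. For $|\mathcal X|\ge2$, one can always take $n=|\mathcal X|$ and $S=2^n$. For $\nu,\tau>0$, define
\[
\Gamma(\nu,\tau):=\begin{cases}\sqrt{\nu\tau},&\tau\le\nu,\\ \nu\big(1+\ln(\tau/\nu)\big),&\tau\ge\nu.\end{cases}
\]
This function is nondecreasing in each argument and homogeneous of degree one. Moreover, $\Gamma(\gamma^{-2},T)$ is within absolute constant factors of $\gamma^{-2}\ln(1+\gamma\sqrt T)$.

\begin{theorem}\label{thm:size}
Suppose that all costs lie in $[0,1]$. For every integer $\nu\ge1$, there is an explicit interpolation scheme with at most $n$ branches per update such that
\begin{equation}\label{eq:size}
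K\le\frac{(n-1)(n+2)\,T}{2\nu},\qquad\max_t|\hP_t|\le S\,n!\,\big(\Gamma(\nu,T)+2\big)^{n-1}.
\end{equation}
In particular, for $0<\gamma\le1$ and $\nu=\lceil4(n-1)(n+2)\gamma^{-2}\rceil$, its interpolated DP gives
\[
\J(\hat\g)-\J^*\le\gamma(T+1)\qquad\text{with}\qquad\max_t|\hP_t|\le S\,n!\,\big(5n^2\,\Gamma(\gamma^{-2},T)\big)^{n-1}.
\]
\end{theorem}

\begin{proof}
See Appendix D.
\end{proof}

The scheme interpolates the gaps on a grid that is quadratic near zero and geometric further out. If $\gamma$ and the sets in Assumption~\ref{as:main} are fixed, building the scheme and solving \eqref{eq:K}--\eqref{eq:DP} takes $O(T(\log T)^{n-1})$ operations on real numbers. The dynamics and costs may vary arbitrarily with time.

To compare the two bounds, we use one test system. Let $n\ge2$, $T\ge2$, $0<\gamma\le1/(34n)$ and $\nu_0:=\lfloor1/(17n\gamma^2)\rfloor$. The state lies in $\{1,\dots,n\}$, with the discrete metric, and never changes. The observation is constant, so $S=1$. The actions are the vectors $u\in\{0,1/\nu_0,\dots,1\}^n$ with $\max_xu_x=1$, and $c_t(x,u)=u_x$.

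\begin{theorem}\label{thm:lower}
The following statements hold for the test system.

1) Every first-order state with $2\sum_t\epsilon_t\le\gamma(T+1)$ has
\[
\max_t|\tilde{\mathcal P}_t|\ge\Big(\frac{T}{6\gamma}\Big)^{n-1}.
\]
This applies whenever $2\alpha_0$, or any bound in Corollary~\ref{cor:first}, is at most $\gamma(T+1)$.

2) Every interpolation scheme for which the right side of \eqref{eq:loss} is at most $\gamma(T+1)$ has
\[
\max_t|\hP_t|\ge\frac12\Big(\frac{\Gamma(\gamma^{-2},T)}{102\,n}\Big)^{n-1}.
\]
\end{theorem}

\begin{proof}
See Appendix E.
\end{proof}

Fix $n$. For a small fixed loss per stage, the number of DP states needed for a guarantee falls from at least order $T^{n-1}$ to exactly order $(\log T)^{n-1}$. For a fixed total loss, it falls from at least order $T^{2(n-1)}$ to exactly order $T^{3(n-1)/2}$. Theorem~\ref{thm:lower} concerns what the two bounds can certify. The next remark concerns actual losses.

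\begin{remark}\label{rem:online}
Some online data beyond the node are necessary. Wang \cite[Theorem 1.4]{Wang} proved that, for $L\ge3n$, a deterministic read-once branching program needs width $\Omega(L/n)^{n-1}$ to estimate all letter counts of a word in $\{1,\dots,n\}^L$ within $L/(3(n-1))$.

Let $T+1=nL$. Let the state consist of a hidden constant $I\in\{1,\dots,n\}$ and an observed letter, which the disturbance chooses afresh at each time. For $t<L$, the cost is one if the letter equals $I$. For $t\ge L$, it is one if the action $U_t\in\{1,\dots,n\}$ equals $I$. All other costs are zero. Let $P_i$ count the letter $i$ in the first phase and $P_i'$ the action $i$ in the second. The numbers $P_i+P_i'-L$ sum to zero and can all be made zero, so $\J^*=L$. A loss of at most $\ell$ therefore forces $|P_i+P_i'-L|\le(n-1)\ell$.

Suppose that the action depends only on time and a statistic, which is updated deterministically from time, its previous value, the action and the observation. If we fix the letters of the second phase, the statistic at time $L-1$ determines every $P_i'$. A loss of at most $L/(3(n-1)^2)$ thus requires $\Omega(L/n)^{n-1}$ values of the statistic. For fixed $n$, Theorem~\ref{thm:size} achieves this loss with $O((\log T)^{n-1})$ nodes.
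\end{remark}

\section{Examples}\label{sec:example}

\textit{1) Merging trajectories:} Consider a route of $k$ rounds with no informative observations. In each round, the disturbance chooses one of two paths, which then merge. The paths have successive costs $(a,0)$ and $(0,a)$, so the route costs $ka$. Halfway through a round, the cost vector has one gap, of length $a$.

Let the scheme stretch this gap to $a(1\pm\mu)$ with equal weights, where $0<\mu\le1$, and be exact otherwise. Then $K\le ka\mu^2$. The DP charges each round the average of $\max\{a(1+\mu),a\}$ and $\max\{a(1-\mu),a\}$, so it values the route at $ka(1+\mu/2)$. The error grows linearly in $k$, although the perturbations are unbiased. It therefore cannot be bounded by a constant times the square root of the sum of their variances.

Now offer, at time zero, a second route with deterministic cost $ka(1+\mu/3)$. The DP selects it and loses $ka\mu/3\ge\frac13\sqrt{K\J^*}$. Hence the square-root term in \eqref{eq:loss} is attained up to a constant factor.

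\textit{2) Sizes:} Take the test system with $n=2$ and $\gamma=0.01$, so that Theorem~\ref{thm:size} uses $\nu=160000$. For $T=10^6$, \eqref{eq:size} gives at most $9.1\times10^5$ nodes per stage, while the first-order guarantee needs more than $1.6\times10^7$. For $T=10^8$, the two numbers are $2.4\times10^6$ and $1.6\times10^9$.

\section{Conclusion}\label{sec:conclusion}

We extended the performance bound of \cite{DVM} to interpolated DPs, whose errors contribute at second order. With bounded costs, a fixed state space and a fixed loss per stage, this reduces the number of DP states per stage from polynomial to polylogarithmic in the horizon. Our construction has the optimal order in $T$ and $\gamma$ for the new bound. Its size still grows at least exponentially in $n$, and we have not optimized the factors that depend on $n$. We leave open whether polylogarithmic size suffices for a small relative loss when the costs are arbitrary nonnegative numbers.

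\section*{Appendix A - Proof of Theorem~\ref{thm:value}}

The shifted warps of an update still average to the identity. By part 1 of Lemma~\ref{lem:warp}, for every warp $\theta$ and every $B\ge0$,
\begin{equation}\label{eq:chain}
\sum_j\beta_j\Ent(\rho_j^B\circ\theta)=\Ent(\theta)+\sum_j\beta_j\Ent(\rho_j).
\end{equation}
With $B_{t+1}=B_t+b$, equation \eqref{eq:split} also gives
\begin{equation}\label{eq:shift}
\rho_j^{B_{t+1}}\circ F_t(B_t+q_z,u,y)=B_{t+1}+q_{z_j}.
\end{equation}
Warps preserve supports. Hence, however the branches are chosen, the vector of the current node has the same support and the same feasible observations as $p_t$.

\emph{Upper bound.} Fix a memory $m_T$ that can occur under $\g^\lambda$. Each $\theta_t$ has slopes at most one. We claim that
\[
\theta_t\circ p_t\le B_t+q_{\hat\pi_t}.
\]
At $t=0$ this is an equality. If it holds at $t$, Lemma~\ref{lem:filter} gives $\theta_t\circ p_{t+1}\le F_t(B_t+q_{\hat\pi_t},u_t,y_{t+1})$. Apply the selected warp $\rho_j^{B_{t+1}}$ to both sides. Then \eqref{eq:shift} and part 3 of Lemma~\ref{lem:warp} give the claim at $t+1$.

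Define $\Phi_t:=\lambda(B_t+\hat V_t(\hat\pi_t))+K_t(\hat\pi_t)+\Ent(\theta_t)$, so that $\Phi_0\le\lambda\hat\J+K$. The minimum in Definition~\ref{def:enc} is at most the weighted average. By part 3 of Lemma~\ref{lem:warp} and \eqref{eq:chain},
\begin{align*}
\Phi_{t+1}&\le\lambda(B_t+b)+\Ent(\theta_t)+\sum_j\beta_j\big(\lambda\hat V_{t+1}(z_j)+K_{t+1}(z_j)+\Ent(\rho_j)\big)\\
&\le\lambda\big(B_t+H_t(\hat\pi_t,u_t)\big)+K_t(\hat\pi_t)+\Ent(\theta_t)\ \le\ \Phi_t+\lambda\delta_t^- .
\end{align*}
The last step uses \eqref{eq:res} and $\hat Q_t(\hat\pi_t,u_t)=\hat V_t(\hat\pi_t)$.

Let $s:=C(p_T,u_T)$. Lemma~\ref{lem:filter} and \eqref{eq:res} give $\theta_T(s)\le B_T+\hat V_T(\hat\pi_T)+\delta_T^-$. Part 4 of Lemma~\ref{lem:warp}, applied with $-\lambda$, yields
\[
(1-e^{-\lambda})s\le\lambda\theta_T(s)+\Ent(\theta_T)\le\Phi_T+\lambda\delta_T^-\le\lambda(\hat\J+\Delta^-)+K .
\]
The upper bound follows from \eqref{eq:J}.

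\emph{Lower bound.} Fix any strategy $\g$. We construct a memory that can occur under $\g$, together with new sequences $\hat\pi_t$, $B_t$ and $\theta_t$. Take $y_0$ attaining $\hat\J$, and set $\hat\pi_0=z(y_0)$, $B_0=0$ and $\theta_0=\id$.

At time $t<T$, let $u_t=g_t(m_t)$, and let $y_{t+1}$ attain the maximum in $H_t(\hat\pi_t,u_t)$. Set $B_{t+1}=B_t+b$, and choose $j$ to maximize
\[
\lambda\hat V_{t+1}(z_j)-K_{t+1}(z_j)-\Ent\big(\rho_j^{B_{t+1}}\circ\theta_t\big).
\]
Set $\hat\pi_{t+1}=z_j$ and $\theta_{t+1}=[\rho_j^{B_{t+1}}\circ\theta_t]^+_{p_{t+1}}$. All slopes of $\theta_t$ are now at least one. The induction above, with the second case of Lemma~\ref{lem:filter}, gives $\theta_t\circ p_t\ge B_t+q_{\hat\pi_t}$.

Define $\Phi_t':=\lambda(B_t+\hat V_t(\hat\pi_t))-K_t(\hat\pi_t)-\Ent(\theta_t)$, so that $\Phi'_0\ge\lambda\hat\J-K$. A maximum is at least the weighted average, and $H_t(\hat\pi_t,u_t)\ge\hat V_t(\hat\pi_t)-\delta_t^+$. Therefore, by \eqref{eq:chain} and part 3 of Lemma~\ref{lem:warp},
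\[
\Phi'_{t+1}\ge\lambda\big(B_t+H_t(\hat\pi_t,u_t)\big)-K_t(\hat\pi_t)-\Ent(\theta_t)\ge\Phi_t'-\lambda\delta_t^+ .
\]
Let $s:=C(p_T,g_T(m_T))\le\J(\g)$. Lemma~\ref{lem:filter} and \eqref{eq:res} give $\theta_T(s)\ge B_T+\hat V_T(\hat\pi_T)-\delta_T^+$. By part 4 of Lemma~\ref{lem:warp},
\[
(e^\lambda-1)s\ge\lambda\theta_T(s)-\Ent(\theta_T)\ge\lambda(\hat\J-\Delta^+)-K .
\]
Since $\g$ was arbitrary, the lower bound follows. \qed

\section*{Appendix B - Proof of Theorem~\ref{thm:loss}}

Let $\Upsilon(\lambda)$ be the last expression in \eqref{eq:value}, and put $\mu:=e^\lambda-1$. The lower bound in \eqref{eq:value} says that $\lambda\hat\J\le\mu\J^*+\lambda\Delta^++K$. Since $\lambda\le\mu$ and $1-e^{-\lambda}=\mu/(1+\mu)$,
\[
\Upsilon(\lambda)\le(1+\mu)(\J^*+\Delta)+2K(1+1/\mu).
\]
The infimum of the right side over $\mu>0$ is $(\sqrt{\J^*+\Delta}+\sqrt{2K})^2$. We distinguish three cases.

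If $K>0$ and $\hat\J+\Delta^->0$, then $\Upsilon$ tends to infinity at both ends of $(0,\infty)$. Thus $\lambda^*$ exists and $\J(\hat\g)\le\inf_\lambda\Upsilon(\lambda)$.

If $K=0$, then every warp reachable from an initial node is the identity, and $K_t$ vanishes at every reachable node. Hence $\g^\lambda$ does not depend on $\lambda$, and again $\J(\hat\g)\le\inf_\lambda\Upsilon(\lambda)$.

If $\hat\J+\Delta^-\le0$, then $\J(\hat\g)\le\Upsilon(\ln2)\le2K$. The claim follows in each case. \qed

\section*{Appendix C - Proof of Corollary~\ref{cor:first}}

Take the memories as nodes, with $q_m:=p_t-\min p_t$. Each update has one branch, which uses the identity warp and leads to the extended memory. Thus $K=0$. Set
\[
\hat Q_t(m,u):=\max q_m+\tilde Q_t(\tilde\sigma_t(m),u).
\]
With the same choice of minimizers, $\hat\g=\tilde\g$.

Fix $t,m,u$. Let $r$ and $\tilde r$ be the first and second distributions in \eqref{eq:ais}, and let $\phi(x,\pi'):=c_t(x,u)+\tilde V_{t+1}(\pi')$. By Assumption~\ref{as:main}, $r(x,\pi')=q_m(x)-\max q_m$ on the support of $r$. For $t<T$ and $m'=(m,u,y)$, we also have $b+\max q_{m'}=\max F_t(q_m,u,y)$. Substitution in \eqref{eq:DP} gives, for every $t\le T$,
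\[
\hat Q_t(m,u)-H_t(m,u)=\max(\phi+\tilde r)-\max(\phi+r).
\]

Conditioning on $m$ is finer than conditioning on $\tilde\sigma_t(m)$, so the support of $r$ is contained in that of $\tilde r$. Each point of the smaller support is its own nearest point in the larger one. Hence $r\le\tilde r+\epsilon_t$, and we may take $\delta_t^-=\epsilon_t$.

Conversely, move a maximizer of $\phi+\tilde r$ to its nearest point in the support of $r$. By \eqref{eq:ais}, the distribution value changes by at most $\epsilon_t$, and $\phi$ changes by at most $(L_{\tilde V_{t+1}}+L_{c_t})\epsilon_t$. We may thus take $\delta_t^+=(L_{\tilde V_{t+1}}+L_{c_t}+1)\epsilon_t$. Theorem~\ref{thm:loss} gives the first inequality. The other two follow from \eqref{eq:old}. \qed

\section*{Appendix D - Proof of Theorem~\ref{thm:size}}

Put $d:=n-1$. We use the grid
\[
\xi_k:=k^2/\nu\quad(0\le k\le\nu),\qquad\xi_k:=\nu e^{k/\nu-1}\quad(k\ge\nu).
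\]
The number $G$ of grid points in $[0,T]$ is at most $\Gamma(\nu,T)+1$.

\emph{Nodes.} Let $\hP_t$ consist of the normalized cost vectors whose support is a range $[[X_t|m_t]]$ and whose gaps satisfy one of two conditions. Either all gaps are grid points and their sum is at most $t$, or all but one are grid points and their sum equals $t$. The initial vectors belong to $\hP_0$.

A node is determined by its support, an ordering of that support, and its gaps. A support of size $k\le n$ admits at most $G^{k-1}+(k-1)G^{k-2}\le(G+1)^d$ gap vectors. This proves the size bound in \eqref{eq:size}.

\emph{Branches.} Let $q\in\hP_t$, and let $q':=F_t(q,u,y)-b$ have gap vector $a$. Its support is a range at time $t+1$. The finite entries of $F_t(q,u,y)$ lie in $[0,t+1]$, so $\sum_ia_i\le t+1$. For each $i$, choose an interval $I_i=[\xi_k,\xi_{k+1}]$ containing $a_i$. Then $a$ lies in the polytope
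\[
\Big\{a'\in\prod_iI_i:\ \sum_ia_i'\le t+1\Big\}.
\]
By Carath\'eodory's theorem, $a=\sum_j\beta_ja^j$ is a convex combination of at most $n$ vertices, with positive weights. At a vertex, either all coordinates are endpoints of their intervals, or all but one are and the sum equals $t+1$. Also, $a_i=0$ forces $a_i^j=0$ for all $j$.

Let $\rho_j$ have slope $a_i^j/a_i$ across the $i$-th gap of $q'$ whenever $a_i>0$, and slope one beyond $\max q'$. Then $\sum_j\beta_j\rho_j=\id$. The vector $q^j:=\rho_j\circ q'$ has gaps $a^j$, so it belongs to $\hP_{t+1}$. Finally, $\Ent(\rho_j)=\sum_iD(a_i^j,a_i)$.

\emph{A potential.} A single update can have large entropy, because two large gaps can merge into a gap far from the grid. We therefore amortize over time.

Let $\omega(s)\ge0$ be the linear interpolant of $s\ln s$ on the grid, minus $s\ln s$. Write $\omega=\omega_1+\omega_2$, where $\omega_1$ vanishes on $[\nu,\infty)$ and $\omega_2$ vanishes on $[0,\nu]$. For $s>0$ in a grid interval $[l,r]$, the number $\omega(s)$ is the mean of $D(\cdot,s)$ under the distribution on $\{l,r\}$ with mean $s$. Hence
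\[
\omega(s)\le\frac{(s-l)(r-s)}{s}=l+r-s-\frac{lr}{s}\le(\sqrt r-\sqrt l)^2 ,
\]
and so $0\le\omega_1\le1/\nu$. On a grid interval above $\nu$, the mean value theorem gives $|\omega'|\le\ln(r/l)=1/\nu$. Thus $\omega_2$ is $(1/\nu)$-Lipschitz on $[0,\infty)$.

For a cost vector with gaps $a_i$, define
\[
\Psi:=\sum_i\omega_2(a_i)+\frac1\nu\sum_{i<i'}\min\{a_i,a_{i'}\}\ \ge0 .
\]
Zero gaps contribute nothing. So $\Psi$ depends only on the set of distinct finite entries, and it is unchanged by adding a constant. We follow $\Psi$ through the three parts of an update.

\emph{(i) Adding costs.} Passing from $q$ to $q+c_t(\cdot,u)$ raises each sorted entry by an amount in $[0,1]$. Each gap changes by at most one, so $\Psi$ increases by at most $\big(d+\binom d2\big)/\nu$.

\emph{(ii) Taking maxima.} Every finite entry of $F_t(q,u,y)$ is an entry of $q+c_t(\cdot,u)$. Delete the unused values one at a time. Deleting an extreme value removes a gap and cannot increase $\Psi$. Deleting an interior value replaces two gaps $s\le s'$ by $s+s'$. The first sum in $\Psi$ then increases by at most $s/\nu$, since $\omega_2(s+s')\le\omega_2(s')+s/\nu$. The second part of $\Psi$ loses the term $s/\nu$. Its other terms do not increase in total, because $\min\{s+s',s''\}\le\min\{s,s''\}+\min\{s',s''\}$. Thus $\Psi$ does not increase, and
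\[
\Psi(q')\le\Psi(q)+\Big(d+\binom d2\Big)\Big/\nu .
\]

\emph{(iii) Interpolating.} The interpolant of $s\ln s$ is affine on each $I_i$. Therefore
\[
\sum_j\beta_j\Ent(\rho_j)=\sum_i\Big(\omega(a_i)-\sum_j\beta_j\omega(a_i^j)\Big)\le\frac d\nu+\sum_i\Big(\omega_2(a_i)-\sum_j\beta_j\omega_2(a_i^j)\Big).
\]
The second part of $\Psi$ is concave in the gaps. Hence $\sum_j\beta_j(\Ent(\rho_j)+\Psi(q^j))\le\Psi(q')+d/\nu$.

Together, (i)--(iii) give
\[
\sum_j\beta_j\big(\Ent(\rho_j)+\Psi(q^j)\big)\le\Psi(q)+\frac{d(d+3)}{2\nu}.
\]
Backward induction in \eqref{eq:K} yields $K_t(q)\le\Psi(q)+(T-t)d(d+3)/(2\nu)$. Since $\Psi=0$ on $\hP_0$, this completes the proof of \eqref{eq:size}.

\emph{Choice of $\nu$.} We have $\Delta=0$ and $\J^*\le\J(\hat\g)\le T+1$. By Theorem~\ref{thm:loss},
\[
\J(\hat\g)-\J^*\le\sqrt{2K}\Big(\sqrt{\J(\hat\g)}+\sqrt{\J^*}\Big)\le2(T+1)\sqrt{d(d+3)/\nu}\le\gamma(T+1).
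\]
Finally, $\nu\le(4d(d+3)+1)\gamma^{-2}$ and $\Gamma(\gamma^{-2},T)\ge1$. Monotonicity and homogeneity give
\[
\Gamma(\nu,T)+2\le(4n^2+4n-5)\,\Gamma(\gamma^{-2},T)\le5n^2\,\Gamma(\gamma^{-2},T),
\]
which proves the last size bound. \qed

\section*{Appendix E - Proof of Theorem~\ref{thm:lower}}

Write $d:=n-1$ and $\nu:=\nu_0$. The restriction on $\gamma$ gives $\nu\ge\gamma^{-2}/(34n)\ge1/\gamma\ge34n$.

\emph{Part 1.} There are at least $(T+1)/2$ times $t\ge T/2$, so one of them has $\epsilon_t\le\gamma<1$. Fix this $t$ and an action $u$. Two pairs $(x,\pi')$ at distance less than one have the same first coordinate. Maximizing over $\pi'$ in \eqref{eq:ais} therefore gives, for every $m_t$ and $x$,
\[
\Big|\,p_t(x)-\max p_t-\max_{\pi'}r_t(x,\pi'|\tilde\sigma_t(m_t),u)\Big|\le\gamma .
\]
Thus memories with the same image under $\tilde\sigma_t$ have vectors $p_t-\max p_t$ that differ by at most $2\gamma$ in each entry.

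Actions with $u_n=1$ produce $p_t(n)=t$, together with arbitrary multiples of $1/\nu$ in $[0,t]$ as the other $d$ entries. Choose a multiple $s$ of $1/\nu$ in $(2\gamma,3\gamma]$. Vectors whose first $d$ entries are multiples of $s$ must then have distinct images. There are at least $(t/s)^d\ge(T/6\gamma)^d$ of them. Each bound in Corollary~\ref{cor:first} is at least $2\sum_t\epsilon_t$, which gives the last sentence of part 1.

\emph{Part 2.} Every action has entries summing to at least one, so $\J^*\ge(T+1)/n$. The hypothesis implies $2\sqrt{2K\J^*}\le\gamma(T+1)$, and hence
\begin{equation}\label{eq:Ksmall}
K\le\frac{n\gamma^2(T+1)}8\le\frac{n\gamma^2T}{4}<\frac{T}{64\nu}.
\end{equation}
We show that a small scheme leaves some region empty at many times, and that steering toward that region contradicts \eqref{eq:Ksmall}.

\emph{Targets.} Consider the open intervals with center $\zeta$ and half-width $w$ given by
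\[
(\zeta,w)=(k^2/\nu,\ k/\nu),\quad1\le k\le\nu,\qquad\text{or}\qquad(\zeta,w)=(2^\ell k,\ 2^{\ell-1}),\quad\ell\ge1,\ \nu<k\le2\nu,
\]
where $k$ and $\ell$ are integers. These intervals are pairwise disjoint, and $w\le\zeta$. Both $\zeta$ and $s:=\min\{w,1\}$ are multiples of $1/\nu$.

Suppose that $a\ge0$ and $|a-\zeta|\ge w$. The function $D(\cdot,\zeta)$ is convex, has its minimum $0$ at $\zeta$, and has second derivative at least $1/(2\zeta)$ on $(0,2\zeta]$. Moving $a$ a distance $s$ toward $\zeta$ therefore decreases $D(a,\zeta)$ by at least
\begin{equation}\label{eq:drift}
s\,\frac{D(a,\zeta)}{|a-\zeta|}\ \ge\ s\min_\pm\frac{D(\zeta\pm w,\zeta)}{w}\ \ge\ \frac{sw}{4\zeta}\ \ge\ \frac1{16\nu}.
\end{equation}

Let $t_0:=\lfloor T/2\rfloor\ge T/3$ and $Z:=t_0/d$, so that $\nu Z\ge1$. Let $G$ be the number of centers that are at most $Z$. If $Z\le\nu$, then $G=\lfloor\sqrt{\nu Z}\rfloor$. Otherwise, $G\ge\nu\max\{1,\lfloor\log_2(Z/\nu)\rfloor\}$. In both cases,
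\begin{equation}\label{eq:G}
G\ge\frac{\Gamma(\nu,Z)}3\ge\frac{\Gamma(\gamma^{-2},T)}{102\,n},
\end{equation}
where we used $\nu\ge\gamma^{-2}/(34n)$ and $Z\ge T/(34n)$.

Products of these $G$ intervals give $G^d$ disjoint boxes in $\mathbb R^d$. Call a box \emph{empty at $t$} if it contains the gap vector of no node in $\hP_t$ with full support. Suppose that $|\hP_t|\le G^d/2$ for all $t$. Then at least half of the boxes are empty at each time. Hence some box is empty at $T/4$ or more of the times $t_0,\dots,T-1$. Denote its center by $\boldsymbol\zeta$, and note that $\|\boldsymbol\zeta\|_1\le t_0$.

\emph{Steering.} Generate a random sequence of nodes by choosing actions as below and following branch $j$ with probability $\beta_j$. By backward induction in \eqref{eq:K}, the expected total entropy of the warps used is at most $K$.

We keep the vectors ordered as $q(1)\le\dots\le q(n)$, an order that warps preserve. Let $a_t$ be the gap vector at time $t$, so $a_0=0$. Any $v\in(\nu^{-1}\mathbb Z)^d$ with $\|v\|_1\le1$ is the vector of successive differences of some action. If $a_t+v\ge0$, that action preserves the order and changes the gaps to $a_t+v$ before interpolation.

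For $t<t_0$, use fixed increments $v_t\ge0$ of this kind that sum to $\boldsymbol\zeta$. For $t\ge t_0$, use $v_t=0$ if $a_t$ is in the box. Otherwise, choose a coordinate that lies outside its interval and move it as in \eqref{eq:drift}. Define
\[
\boldsymbol\zeta_t:=\sum_{\ell<\min\{t,t_0\}}v_\ell,\qquad\Lambda_t:=\sum_iD(a_{t,i},\zeta_{t,i}).
\]
If $\zeta_{t,i}=0$, then $a_{t,i}=0$, because warps preserve ties. So $\Lambda_t$ is well defined, $\Lambda_t\ge0$, and $\Lambda_0=0$.

Before time $t_0$, the joint move of $a_t$ and $\boldsymbol\zeta_t$ does not increase $\Lambda$. Indeed, the log-sum inequality gives $D(a+v,\zeta+v)\le D(a,\zeta)$ for $v\ge0$. From time $t_0$ on, the action never increases $\Lambda$, and by \eqref{eq:drift} it decreases $\Lambda$ by at least $1/(16\nu)$ whenever the box is empty.

Interpolation preserves the mean of each gap. By \eqref{eq:three} and part 2 of Lemma~\ref{lem:warp}, it increases the conditional expectation of $\Lambda$ by at most $\sum_j\beta_j\Ent(\rho_j)$. Summing over time gives
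\[
0\le\mathbb E[\Lambda_T]\le K-\frac T4\cdot\frac1{16\nu},
\]
which contradicts \eqref{eq:Ksmall}. Therefore $\max_t|\hP_t|>G^d/2$, and \eqref{eq:G} completes the proof. \qed

\end{document}
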